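# When Bags Have a Global Representation: The Exact Positive Ratio Threshold in Multiple Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple Instance Learning (MIL), a bag can be classified from its instances or from one global feature vector. Zhang et al. (2013) found experimentally that the better choice depends on the positive ratio, the fraction of positive instances in a bag. This paper determines exactly when a global vector can replace the instances, for linear classifiers in $\mathbb R^d$. Let positive bags have ratio at least $\rho$ and negative bags at most $\alpha$. A global representation whose dimension is independent of the number of bags exists if and only if
$$(d-1)\max\{\alpha,1-\rho\}+\min\{\alpha,1-\rho\}<1. \tag{1}$$
In standard MIL, where $\alpha=0$, the condition is $\rho>(d-2)/(d-1)$. The impossibility holds for arbitrary features, even those designed after seeing all the bags. The same analysis characterizes the positively homogeneous pooling rules that admit a global representation.

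## 1. Introduction

MIL methods fall into two families. Methods using the *local representation* score each instance and pool the scores (Andrews et al., 2003). Methods using a *global representation* turn each bag into one vector and train a linear classifier on it. This vector may be an average, a kernel embedding (Gärtner et al., 2002), or a list of similarities to training instances (Chen et al., 2006).

Ray & Craven (2005) compared supervised and multiple instance learners empirically. Zhang et al. (2013) asked which representation is better, and proposed the positive ratio as the deciding quantity. Their MILEAGE classifier shifts weight toward the global vector as this ratio grows. The ratio is also known as the witness rate (Carbonneau et al., 2018).

Existing theory does not locate the transition. The local model has VC dimension logarithmic in the bag size (Sabato & Tishby, 2012), but this does not make it linear in any features. Kernel methods apply under a margin assumption, at a cost that diverges as the margin vanishes (Goel & Klivans, 2019). For $\alpha=0$ and $\rho>d/(d+1)$, a centerpoint of the bag (Rado, 1946) is a valid global vector. This leaves open how much further better features can go.

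This paper shows that (1) is the exact answer (Theorem 2). In standard MIL, the best possible features improve the centerpoint threshold from $1-1/(d+1)$ to $1-1/(d-1)$, and no further. The construction combines polynomial separation in $d-1$ classifier parameters with comparisons in the remaining one. The converse extracts a separating polynomial from arbitrary representations of bounded dimension.

## 2. Methodology

### 2.1. Problem Statement and Notation

Let $d\ge2$. A bag $B$ is a finite set of instances in $\mathbb R^d$ with weights summing to one. Usually the weights are uniform. For an affine function $f$, the positive ratio of $B$ is the weight of $\{z\in B:f(z)>0\}$.

Fix $0\le\alpha<\rho\le1$. The label $Y(B,f)$ is $+1$ if the ratio is at least $\rho$, is $-1$ if it is at most $\alpha$, and is otherwise undefined.

The **global dimension** $\mathcal N(d,\alpha,\rho)$ is the least $N$, possibly infinite, with the following property. Every finite set of bags has a map $\Phi$ into $\mathbb R^N$ such that, for every $f$, some vector $u_f$ satisfies
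$$Y(B,f)\,\langle u_f,\Phi(B)\rangle>0\quad\text{whenever }Y(B,f)\text{ is defined.}$$
Thus $\Phi$ may depend on all the bags, but not on their labels.

The *sign-rank* of a partial sign matrix is the least rank of a real matrix having those strict signs. Finitely many bags admit finitely many labelings, so $\mathcal N$ is the supremum of the sign-ranks of the finite matrices $(Y(B,f))$. By Tarski's transfer principle, entries from another ordered field cannot reduce sign-rank.

### 2.2. Method

Assume (1). Choose $a>\alpha$ and $b>1-\rho$ with
$$(d-1)\max\{a,b\}+\min\{a,b\}<1. \tag{2}$$
Call a vector of $m$ signs *positive* if at most $bm$ entries are negative, and *negative* if at most $am$ entries are positive. These cases are exclusive because $a+b<1$. Section 2.3 proves the following.

**Lemma 1:** For each $m$ there is a finite list of polynomials $P(c,y)$ with this property. For any nonzero affine functions $t_1,\dots,t_m$ on $\mathbb R^{d-1}$, with coefficient vector $c$, some listed $P$ *works for $c$*. This means that $P(c,\cdot)\not\equiv0$ and, wherever no $t_j$ vanishes, $P\ge0$ if their sign vector is positive and $P\le0$ if it is negative.

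Fix finitely many bags and classifiers. Lower each intercept slightly, so that no instance has score zero and no label changes. Labels are now stable under small perturbations of the classifiers. Below, "bounded" means bounded in terms of $d,\alpha,\rho$.

*Subsampling.* By the theorem of Vapnik & Chervonenkis (1971), each bag contains a list $z_1,\dots,z_m$, with repetitions allowed, that approximates the weight of every halfspace within $\min\{a-\alpha,\ b-(1-\rho)\}$. The length $m$ is bounded and is the same for all bags. A positive or negative bag gives a sign vector of the same type.

*Slicing.* After perturbing and rescaling, each classifier has the form
$$f(z)=\pm z^{(d)}+s z^{(1)}+\big\langle y,(z^{(2)},\dots,z^{(d-1)},1)\big\rangle,\qquad y\in\mathbb R^{d-1}.$$
Use separate features for the two signs. Fix a sign and a bag. For each $s$, Lemma 1 applies to $t_j(y)=f(z_j)$, whose coefficients are affine in $s$.

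The set of $s$ for which a listed polynomial works is semialgebraic of bounded complexity. Hence there are breakpoints $s_1<\dots<s_{L-1}$ and nonzero polynomials $Q_1(s,y),\dots,Q_L(s,y)$ such that $Q_i$ works on the $i$-th open interval. Both $L$ and the degrees are bounded. Perturb the classifiers off the breakpoints and zero sets of all bags.

*Combining.* Put
$$G(B,f)=\sum_{i=1}^{L} e^{\Lambda(is-s_1-\dots-s_{i-1})}\,Q_i(s,y).$$
On the $i$-th interval, the $i$-th exponent is strictly largest. For large $\Lambda$, all of the finitely many required signs are therefore correct. Moreover, $G$ is a combination of boundedly many functions $e^{\Lambda is}s^jy^\beta$ of the classifier, with coefficients depending only on the bag. These coefficients form $\Phi(B)$. So (1) implies $\mathcal N<\infty$.

### 2.3. Polynomial Separation on a Slice

Regard an ordering $\omega$ of a field $F$ as its sign character $F^\times\to\{\pm1\}$. Two published results are used.

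* **Separation** (Bröcker's theorem; Andradas et al., 1996, §IV.7; also a case of the extended isotropy theorem in Marshall, 1996). Consider the orderings of $F$ extending a given ordering of a subfield. Let $X_+,X_-$ be disjoint sets of them, each defined by a finite Boolean combination of sign conditions. Suppose that on every finite subset of $X_+\cup X_-$, some element of $F^\times$ has sign $\pm$ on $X_\pm$. Then one element does so on all of $X_+\cup X_-$.
* **Approximation** (Prestel & Ziegler, 1978). Given finitely many distinct order topologies on a field and a nonempty open set in each, these sets intersect.

An *odd relation* is a finite family $Z$ of orderings, with repetitions allowed and with labels $\sigma_\omega=\pm1$, such that
$$\prod_{\omega\in Z}\omega(h)=1\ \text{ for all }h\in F^\times,\qquad \prod_{\omega\in Z}\sigma_\omega=-1.$$
Taking $h=-1$ shows that $|Z|$ is even. So $Z$ is *mixed*, meaning that both labels occur.

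**Lemma 2:** Let $k\subset F$ be an ordered subfield. Let $A\ni1$ be a $k$-subspace of $F$ of dimension at most $D$, where $D\ge2$. Every odd relation of orderings extending that of $k$ has a mixed subfamily $S$, with $|S|\le D$, on which no nonzero element of $A$ has the prescribed signs.

**Proof:** Induct on $|Z|$. The standard valuation facts used here are in Engler & Prestel (2005).

Let $O_\omega$ be the convex hull of $\mathbb Q$ under $\omega$. The ring $O$ generated by all the $O_\omega$ is a valuation ring, convex for every $\omega$. Write $v$ for its valuation, and use bars for residues and induced orderings.

For each coset $c$ of $v(k^\times)$ met by $v(A\setminus\{0\})$, choose $h_c\in A$ with value in that coset, taking $h_0=1$. Let
$$A_c=\{\overline{h/h_c}:h\in A,\ v(h)\ge v(h_c)\},\qquad n_c=\dim_{\bar k}A_c.$$
Lifts of bases of the $A_c$ are jointly independent over $k$, so $\sum_c n_c\le D$. Define
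$$H_{\omega,c}=\{g\in A_c\setminus\{0\}:\ \omega(h_c)\,\bar\omega(g)=\sigma_\omega\}.$$
These are nonempty convex cones that omit zero. Say that $S$ *covers* $c$ if $\bigcap_{\omega\in S}H_{\omega,c}=\emptyset$.

Every nonzero $h\in A$ has a positive $k$-multiple whose value is some $v(h_c)$. It thus suffices to find a mixed $S$, with $|S|\le D$, covering every $c$. The whole family $Z$ covers every $c$, because it is odd.

We need a form of Helly's theorem:

(∗) *If $S'$ covers $c$ and $\omega_0\in Z$, then $\omega_0$ together with at most $n_c$ members of $S'$ covers $c$.*

Indeed, take a minimal $S''\subset S'$ that covers $c$ together with $\omega_0$. For each $\omega\in S''$, choose $g_\omega$ in $H_{\omega_0,c}$ and in all the cones of $S''\setminus\{\omega\}$. If $|S''|>n_c$, these vectors satisfy a linear relation. Its coefficients take both signs, since the vectors lie in $H_{\omega_0,c}$. The positive part of the relation then lies in every cone, a contradiction.

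*Case $n_0=1$.* Every mixed family covers $0$. If there is no other coset, take a mixed pair. Otherwise, use (∗) to cover another coset $c$ with at most $n_c+1$ members. If they all have one label, apply (∗) to them with $\omega_0$ of the other label. The result is mixed. By (∗), each remaining coset $c'$ costs at most $n_{c'}$ further members. The total is at most $D$.

*Case $n_0\ge2$.* By (∗), it suffices to cover $0$ with a mixed family of at most $n_0$ members. Group the orderings $\bar\omega$ by their topologies on $\bar F$.

Suppose there are several groups. Given $g\in\bar F^\times$, approximation supplies an element near $g$ for one group and near $1$ for the others. So the characters of each group have trivial product. Some group is then a smaller odd relation. Apply induction to it and to $A_0\subset\bar F$.

Suppose there is one group. If its orderings were non-archimedean, their valuation rings would be dependent and would generate a proper subring of $\bar F$. This contradicts the choice of $O$. So they are archimedean with the same topology, and hence equal. Any mixed pair then covers $0$. □

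**Proof of Lemma 1:** Let $c$ have entries in any real closed field $R$. Put $k=\mathbb Q(c)$ and $F=k(y)$. Let $A$ be the space of affine functions, of dimension $d$. Define $X_\pm$ by whether the sign vector of $(t_j)$ is positive or negative.

On a mixed family of at most $d$ orderings, (2) and a union bound give a $t_j$ with all signs correct. By Lemma 2, $X_+\cup X_-$ contains no odd relation. Linear algebra over $\mathbb F_2$ now shows that the labels on every finite subset are realized by an element of $F^\times$. The separation theorem gives one element realizing all labels. Multiplying by a square turns it into $P(c,y)$, where $P$ has integer coefficients.

This $P$ works for $c$ over $R$. A wrong strict sign at a point $y_0$ would persist in an ordering that makes $y-y_0$ infinitesimal.

Finally, "$P$ works for $c$" is a first-order condition on $c$. Every admissible $c$ in every real closed field satisfies one of these conditions. By the compactness theorem, finitely many of them suffice. □

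## 3. Discussions and Theoretical Analysis

The converse is a sign-rank lower bound in fixed dimension. Minsky & Papert (1969) showed that polynomials of bounded degree cannot represent intersections of two halfspaces. Bun et al. (2021) proved that intersection can increase sign-rank superpolynomially. Bun & Juvekar (2026) proved that the associated communication class is not closed under intersection.

There are two differences from these sign-rank results.

1. The dimension here is fixed, and is determined exactly. The classical methods, including that of Forster (2002), give only constant bounds in fixed dimension (Hatami et al., 2022).
2. The hard bags here can have positive ratio close to one.

The key step shows that arbitrary features yield a polynomial. Let $\Omega_+,\Omega_-\subset\mathbb R^r$ be disjoint nonempty open cones, not necessarily convex. For a *point* $x=(s,y)\in\mathbb R\times\mathbb R^r$ and a *line* $\ell=(p,q)\in\mathbb R^r\times\mathbb R^r$, put
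$$t(x,\ell)=y-p-sq.$$
The point lies on the line when $t=0$. Give the pair the label $\pm1$ when $t\in\Omega_\pm$.

**Theorem 1:** If every finite matrix of these labels has sign-rank at most $N$, then some nonzero homogeneous polynomial $P$ of degree at most $N-1$ satisfies $\pm P\ge0$ on $\Omega_\pm$.

**Proof:** The full argument is in the Supplemental Materials below. □

**Theorem 2 (main result):** For $d\ge2$ and $0\le\alpha<\rho\le1$, the global dimension $\mathcal N(d,\alpha,\rho)$ is finite if and only if (1) holds. In particular,
$$\mathcal N(d,0,\rho)<\infty\iff\rho>\frac{d-2}{d-1}.$$
For $\alpha=0$, the impossibility holds already for unweighted bags of $d-1$ instances.

**Proof:** Section 2 proves sufficiency. Suppose (1) fails, so that $r=d-1\ge2$. Assume $\alpha\le1-\rho$. The other case follows by negating the classifiers, since labeled pairs below have no zero scores.

Let $e_1,\dots,e_{r-1}$ be the standard basis of $\mathbb R^{r-1}$, and let $e_r=0$. To a line $(p,q)$ assign the instances $z_j=(p_j,q_j,e_j)\in\mathbb R^d$, for $j\le r$. To a point $x=(s,y)$ assign the classifier
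$$f_x(\xi,\zeta,e)=y_r+\sum_{j<r}(y_j-y_r)e^{(j)}-\xi-s\zeta,\qquad\text{so that}\quad f_x(z_j)=t_j(x,\ell). \tag{3}$$
Give each $z_j$ weight $(1-\alpha)/r$. This is at most $1-\rho$, because (1) fails. If $\alpha>0$, add an instance of weight $\alpha$ with very negative first coordinate. It is positive for each of the finitely many classifiers under consideration.

Let $\Omega_-$ be the open negative orthant. Let $\Omega_+$ be the union of the open orthants with at most one negative coordinate. The bag label is $\pm1$ on $\Omega_\pm$.

If $\mathcal N<\infty$, Theorem 1 gives a polynomial $P$. Its lexicographically leading term $\kappa t^\beta$ dominates at suitable points of every orthant. The positive orthant forces $\kappa>0$. The orthants with one negative coordinate force every $\beta_j$ to be even. Then $P$ is positive somewhere in $\Omega_-$, a contradiction. □

When $d=3$ and $\alpha=0$, each of the two score matrices in (3) has rank at most three. A by-product is that Boolean combinations do not preserve bounded sign-rank, a question recorded by Hatami et al. (2022) and Göös et al. (2025).

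Theorem 1 also applies when scores are pooled before thresholding.

**Theorem 3:** Let $\psi:\mathbb R^r\to\mathbb R$ be continuous and positively homogeneous, and take both signs. Let $d\ge r+1$. Label a bag of $r$ instances by the sign of $\psi(f(z_1),\dots,f(z_r))$, when this is nonzero. The global dimension is finite if and only if $P\psi\ge0$ for some nonzero homogeneous polynomial $P$.

In particular, it is infinite for the MILEAGE rule $\lambda\max+(1-\lambda)\,\mathrm{mean}$ for every $\lambda\in(0,1]$, already with two instances in $\mathbb R^3$.

**Proof:** Necessity follows from Theorem 1 and (3). Conversely, perturb the finitely many classifiers and instances so that $P\ne0$ on all pairs. The value $P(f(z_1),\dots,f(z_r))$ is a polynomial of bounded degree in the coefficients of $f$, so it has bounded rank.

For the MILEAGE rule, $\psi(t)$ and $\psi(-t)$ have opposite signs near $t=(1,1)$, so $P$ would have odd degree. Both are positive near $t=(1,-1)$, so $P$ would have even degree. □

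The dimension obtained in Section 2 is not explicit. Somewhat above the threshold, a linear number of features suffices.

**Theorem 4:** If $\rho>(d-1)/d$, then $\mathcal N(d,0,\rho)\le2d+4$.

**Proof:** Normalize the classifiers as in Section 2.2 and fix the sign. Put the parameters $\theta=(s,y)\in\mathbb R^d$ in general position. For a given bag, let $Z$ be the finite set of parameters that label it positive. Let $Q$ be the convex set of all parameters making every score negative.

Any $d$ members of $Z$ share a positive instance, so their convex hull misses $Q$. If $Q$ misses $\operatorname{conv}Z$, an affine function separates the labeled parameters. Otherwise $Q$ meets a Delaunay simplex of $Z$ and misses its boundary, so it lies inside that simplex. The circumscribed sphere, slightly shrunk, separates the labeled parameters. Thus the $d+2$ functions $1,\theta,\|\theta\|^2$ suffice for each of the two signs. □

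## 4. Conclusions

The positive ratio decides whether bags have a linear global representation of bounded dimension, and (1) is the exact boundary. This gives a worst-case form of the intuition behind MILEAGE.

The result concerns exact representation without a margin. It does not predict accuracy on a particular dataset. Three problems remain: (1) finding the growth of $\mathcal N$ near the boundary; (2) finding how the dimension grows with the number of bags beyond the boundary; (3) computing the features efficiently.

## Supplemental Materials: Proof of Theorem 1

The proof passes to a limit of representations of minimal dimension. It shows that the limit is real and has a smooth structure, and then takes a Taylor coefficient. The normalization is in the spirit of Forster (2002). The regularity step follows the general strategy for functional equations described by Járai (2005).

Assume that $N$ is the largest sign-rank attained. Constants $c,C>0$ are real and depend only on $N$. Write $\Pi_V$ for orthogonal projection onto $V$.

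### A. Consequences of Minimality

A *basic set* is an open ball of points, or of lines, with rational center and radius. A *box* is a pair $(U,U')$ of open sets of points and lines containing an incident pair.

A *hard configuration* consists of finitely many basic sets $U_i,U'_j$ and a partial matrix $(\sigma_{ij})$ of sign-rank $N$. Whenever $\sigma_{ij}$ is defined, the label must equal $\sigma_{ij}$ throughout $U_i\times U'_j$.

Every box contains a hard configuration. Indeed, around an incident pair $(s_0,y_0),(p_0,q_0)$, the substitution
$$s=s_0+\tau s',\quad y=y_0+\tau s'q_0+\tau^2y',\quad q=q_0+\tau q',\quad p=p_0-\tau s_0q'+\tau^2p'$$
gives $t=\tau^2t'$. So every finite configuration has a copy in the box, and labels persist on small neighborhoods.

**Lemma 3:** Fix a hard configuration. Let $A_i,B_j$ be nonempty sets of at most $N$ vectors of length $N$ over an ordered field. Suppose that $\sigma_{ij}\langle a,b\rangle\ge0$ on $A_i\times B_j$ for all labeled $(i,j)$. For every matrix $M$ of rank less than $N$, some labeled $(i,j)$ satisfies
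$$\max_{A_i\times B_j}|\langle a,b\rangle|\le N^2\max_{A_i\times B_j}|\langle(I-M)a,b\rangle|.$$

**Proof:** Otherwise the matrix with entries $\langle M\sum_{A_i}a,\sum_{B_j}b\rangle$ has the strict signs $\sigma_{ij}$ and rank less than $N$. □

### B. The Limit Representation

Fix a hard configuration $(U_i^0,U_j'^0)$. Enumerate the rational points and lines, and represent the first $n$ of each by unit vectors in $\mathbb R^N$. Let $E_n(U)$ be the set of vectors assigned to members of $U$.

A matrix $g\in GL_N$ acts by $g$ on point vectors and by $g^{-T}$ on line vectors, followed by normalization to unit length. Apply such a matrix so that
$$\min_i\ \max_{a_1,\dots,a_N\in E_n(U_i^0)}|\det(a_1,\dots,a_N)|$$
is at least half its supremum over $g$.

Let $K$ be a nonprincipal ultrapower of $\mathbb R$, indexed by $n$. For basic $U$, let $E(U)\subset K^N$ be the ultraproduct of the $E_n(U)$. These sets are monotone in $U$, and their pairings have the correct strict signs.

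Let $D_k(U)$ be the largest volume spanned by $k$ vectors of $E(U)$. This maximum is attained, by transfer. Put $D_0=1$ and $\delta=D_N$, and write $\delta_g$ for $\delta$ after applying $g$. Then
$$\min_i\delta_g(U_i^0)\le2\min_i\delta(U_i^0)\qquad\text{for all }g\in GL_N(K). \tag{4}$$
Each $\delta(U)$ is positive. Otherwise $E(U)$ lies in a hyperplane, and Lemma 3, applied to singletons and the projection onto that hyperplane, contradicts the strict signs.

Two elementary facts will be used repeatedly.

* **(V1)** If unit vectors $a_1,\dots,a_k$ span $V$ with volume at least $\varepsilon$, then $\max_i|\langle a_i,b\rangle|\ge c\varepsilon\|\Pi_Vb\|$.
* **(V2)** The set $E(U)$ lies within $D_{k+1}(U)/D_k(U)$ of the span of a maximizing $k$-tuple. Hence it lies within $\delta(U)^{1/N}$ of a proper subspace. The same holds after applying $g$.

Call a nonempty open set *$(g,\varepsilon)$-full* if $\delta_g\ge\varepsilon$ on all its basic subsets.

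**Lemma 4:** If some open set is $(g,\varepsilon)$-full, then $\delta_g\ge c\varepsilon^C$ on every basic set of points or lines.

**Proof:** Suppose $U$ is full and forms a box with a basic set $U'$. Take a hard configuration in this box. Apply Lemma 3 with maximizing bases on the side of $U$, singletons on the other side, and the projection given by (V2) for $U'$. By (V1),
$$c\varepsilon\le N^2\delta_g(U')^{1/N}.$$
The argument is symmetric in points and lines. So fullness passes from an open set to the open set of all objects incident to it. The lines meeting an open set of points cover all points. At most four such steps therefore reach everything. □

**Lemma 5:** If some open set is $(I,\varepsilon)$-full with $\varepsilon>0$ infinitesimal, then $\delta(U)\ge\varepsilon^{1/j}$ for every basic $U$ and every positive integer $j$.

**Proof:** Fix a positive integer $h$. The full set contains a basic $U$ such that $\delta(U_1)\ge\varepsilon^{1/h}\delta(U)$ for all basic $U_1\subset U$. Otherwise $h$ successive restrictions would give $\delta<\varepsilon$.

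Choose $g$ whose action sends a maximizing basis of $E(U)$ to the standard basis. By Cramer's rule, the images of all vectors in $E(U)$ have coordinates in $[-1,1]$ before normalization. Thus $U$ is $(g,c\varepsilon^{1/h})$-full. Lemma 4 gives $\delta_g\ge\theta:=c\varepsilon^{C/h}$ everywhere, and (4) gives $\delta(U_i^0)\ge\theta/2$.

Apply Lemma 3 to the fixed configuration. Let $A_i$ be a maximizing basis of $E(U_i^0)$. Let $B_j$ be $g^T$ times a maximizing basis of the transformed $E(U_j'^0)$. Let $M$ project off the least right singular vector of $g$. Using (V1) twice, the extreme singular values of $g$ satisfy
$$c\theta^2s_{\max}(g)\le N^2s_{\min}(g).$$
Hence $\delta\ge(s_{\min}/s_{\max})^N\delta_g\ge c\theta^{2N+1}$ everywhere. Since $\varepsilon$ is infinitesimal, this exceeds $\varepsilon^{1/j}$ for large $h$. □

Let $\Delta$ be the countable set of finite products of $1/2$ and the numbers $\delta(U)$. Define
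$$F=\frac{\{a\in K:|a|\le1/\eta\text{ for some }\eta\in\Delta\}}{\{a\in K:|a|\le\eta\text{ for all }\eta\in\Delta\}}.$$
This is the residue field of a convex valuation ring, so it is real closed. The image of $\Delta$ is coinitial among its positive elements. It is Cauchy complete, by countable saturation of $K$. If no $\delta(U)$ is infinitesimal, then $F=\mathbb R$. Otherwise $F$ is non-archimedean, and hence totally disconnected.

From now on, reduce all vectors to $F$. Pairings retain their weak signs, maximal volumes are still attained, and every $\delta(U)$ remains positive. Moreover:

**(V3)** *If $F\ne\mathbb R$, no nonempty open set has a positive lower bound in $F$ for $\delta$ on its basic subsets.*

Such a bound could be decreased to an infinitesimal $\varepsilon$ that is nonzero in $F$. Lemma 5 would give $\eta\ge\varepsilon$ for all $\eta\in\Delta$, making $\varepsilon$ zero in $F$.

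### C. Automatic Regularity

"Generic" means outside a meager set. The Kuratowski–Ulam theorem (Kechris, 1995) gives two facts.

* **(G1)** A meager set of lines contains only a meager set of the lines through a generic point.
* **(G2)** A meager set of points meets a generic line in a meager subset of that line. The same holds for a generic line through *any prescribed point* $(s_0,y_0)$.

The last assertion holds because $(s,q)\mapsto(s,y_0+(s-s_0)q)$ is a homeomorphism for $s\ne s_0$.

A field of subspaces $S(x)\subset F^N$ is *lower semicontinuous* if each vector of $S(x)$ is approximated by vectors of $S(x')$ as $x'\to x$. Such a field has locally constant dimension on a dense relatively open set. Its projections are continuous there.

**Lemma 6:** Let $(U,U')$ be a box. Let $W$ be a continuous field of subspaces on a comeager set $L\subset U'$, and put
$$\mathcal A(x)=\bigcap_{\ell\in L,\ x\in\ell}W(\ell)^\perp.$$
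On some ball $U_0\subset U$, the field $\mathcal A$ agrees generically with a field $\tilde{\mathcal A}$ that is continuous at every point of $U_0$. If $F=\mathbb R$, the ball can be chosen so that $\tilde{\mathcal A}$ is $C^\infty$.

**Proof:** *Continuity.* Let $X$ consist of the $x\in U$ for which $L$ is comeager among the lines of $U'$ through $x$. By (G1), $X$ is comeager. The field $\mathcal A^\perp$ is lower semicontinuous on $X$. Shrink $U$ to a ball, and $X$ accordingly, so that $\mathcal A$ is continuous on $X$.

Call $\ell\in U'$ *admissible* if $X\cap\ell$ is dense in $U\cap\ell$. For admissible $\ell$, put
$$T(\ell)=\operatorname{span}\{\mathcal A(x):x\in X\cap\ell\}.$$
This field is lower semicontinuous. So it is continuous on the admissible lines of a dense open set $O'\subset U'$. For every $x\in U$, define
$$S(x)=\operatorname{span}\{T(\ell)^\perp:\ell\in O'\text{ admissible},\ x\in\ell\}.$$
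By (G2), admissible lines are dense among the lines of $U'$ through every point. Hence $S$ is lower semicontinuous on all of $U$, and continuous on some ball $U_0$.

For $x\in X$ we have $S(x)\subset\mathcal A(x)^\perp$. Conversely, $W(\ell)\subset T(\ell)^\perp$ for admissible $\ell\in L\cap O'$. Such lines are dense among the lines of $U'$ through a generic $x$. By continuity of $W$, it follows that $S=\mathcal A^\perp$ generically. Take $\tilde{\mathcal A}=S^\perp$.

*Smoothness.* Let $F=\mathbb R$. Redefine $T(\ell)$ as the span of $\tilde{\mathcal A}(x)$ over $x\in\ell\cap U_0$. It is continuous on a dense open set $O'\subset U'$. By the preceding argument, the spaces $T(\ell)^\perp$ with $x\in\ell\in O'$ span $\tilde{\mathcal A}(x)^\perp$ for generic $x$. They therefore do so on a dense open set $O\subset U_0$.

Let $\mathcal H^\nu$ denote the continuous functions that are locally in $L^2_s(H^\nu_y)$ on points, or locally in $L^2_q(H^\nu_p)$ on lines. This class is preserved by smooth maps. That follows, slice by slice, from the estimate
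$$\|G(h)\|_{H^\nu}\le C(G,\nu,\|h\|_\infty)\,\|h\|_{H^\nu}$$
for smooth $G$ with $G(0)=0$ and $\nu\ge0$ (Bahouri et al., 2011, §2.8).

For compactly supported functions, set
$$Rh(p,q)=\int h(s,p+sq)\,ds,\qquad R^*h(s,y)=\int h(y-sq,q)\,dq.$$
The Fourier transform of $Rh$ in $p$ is $\hat h(-q\cdot\xi,\xi)$. Integrating over $q$ in a fixed ball gives
$$\int|\hat h(-q\cdot\xi,\xi)|^2\,dq\lesssim|\xi|^{-1}\int|\hat h(\tau,\xi)|^2\,d\tau.$$
Thus $R$ maps $\mathcal H^\nu$ into $\mathcal H^{\nu+1/2}$. By Minkowski's inequality, $R^*$ preserves $\mathcal H^\nu$.

Write $\Pi=\Pi_{\tilde{\mathcal A}}$. Suppose that $\Pi\in\mathcal H^\nu$ on $O$, as holds for $\nu=0$. Fix $x_0\in O$. Choose finitely many lines $\ell_j\in O'$ through $x_0$ whose spaces $T(\ell_j)^\perp$ span $\tilde{\mathcal A}(x_0)^\perp$. By (G2), they can be chosen with $O\cap\ell_j$ dense in $U_0\cap\ell_j$. Each $T(\ell_j)$ is then spanned by the values of $\tilde{\mathcal A}$ at finitely many points of $O\cap\ell_j$.

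Take a smooth cutoff $\chi\ge0$, supported in $O$ and positive at those points. Near each $\ell_j$, the positive semidefinite matrix $R(\chi\Pi)(\ell)$ has range $T(\ell)$, of constant dimension. Its kernel projection is locally a smooth function of the matrix. Hence $\Pi_{T^\perp}\in\mathcal H^{\nu+1/2}$ there.

Take a cutoff $\chi'\ge0$, supported in those neighborhoods and positive at the $\ell_j$. Near $x_0$, the matrix $R^*(\chi'\Pi_{T^\perp})$ has kernel $\tilde{\mathcal A}$. So $\Pi\in\mathcal H^{\nu+1/2}$ near $x_0$.

By induction, $\Pi\in\mathcal H^\nu$ on $O$ for all $\nu$. Every $(p,q)$-derivative of $R(\chi\Pi)$ has the form $R(s^j\partial_y^\beta(\chi\Pi))$, and so is locally square integrable. Hence $R(\chi\Pi)$ is smooth. The same two kernel formulas show that $\Pi$ is smooth on $O$. Shrink $U_0$ into $O$. □

### D. The Limit Is Real

**Lemma 7:** $F=\mathbb R$.

**Proof:** Suppose not. For nonempty open $U$, let $k(U)$ be the largest $k$ such that $D_k$ has a positive lower bound on the basic subsets of $U$. By (V3), $1\le k(U)<N$. Shrinking $U$ cannot decrease $k(U)$.

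Choose a box maximizing $k(U)+k(U')$. Discard the points and lines having no incident partner in the box. Then every nonempty open subset of $U$ has the same value $k=k(U)$, and likewise for $U'$. Let $\varepsilon>0$ be a lower bound for the corresponding volumes on both sides.

For each $\eta\in\Delta$, the basic subsets of $U$ with $D_{k+1}\le\eta$ have dense union. So for $x$ in a comeager set $X$, we have $D_{k+1}(U_1)\to0$ as $U_1$ shrinks to $x$.

Let $V_{U_1}$ be the span of a maximizing $k$-tuple. By (V1) and (V2), for $U_2\subset U_1\subset U$,
$$\|\Pi_{V_{U_2}}-\Pi_{V_{U_1}}\|\le C\,D_{k+1}(U_1)/\varepsilon^2.$$
By completeness, these spaces converge to a $k$-dimensional space $V(x)$, which is continuous on $X$. The sets $E(U_1)$ approach $V(x)$ uniformly. The same construction gives a continuous field $W(\ell)\ne0$ on a comeager set $L\subset U'$.

We claim that $V(x)\perp W(\ell)$ whenever $x\in X$ lies on $\ell\in L$. Otherwise, let $\kappa=\|\Pi_{V(x)}\Pi_{W(\ell)}\|>0$. Take a hard configuration in a small box around $(x,\ell)$, with maximizing tuples on both sides. By (V1), the left side of Lemma 3 is at least $c\kappa\varepsilon^2$ for every pair. With $M=\Pi_{V(x)}$, the right side tends to zero as the box shrinks. This contradiction proves the claim.

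Apply Lemma 6 to $W$. For generic $x$, the space $\mathcal A(x)$ is proper and contains $V(x)$. The ball $U_0$ is connected and $F$ is totally disconnected. So $\tilde{\mathcal A}$ is a constant proper subspace $H$.

Every basic subset of $U_0$ therefore has vectors arbitrarily close to $H$. Take a hard configuration in $(U_0,U')$. Use such vectors as singletons on the point side, fixed maximizing $N$-tuples on the line side, and $M=\Pi_H$. The left side of Lemma 3 is bounded below, while the right side is arbitrarily small. This is a contradiction. □

### E. Extracting the Polynomial

Now $F=\mathbb R$. For each point $x$, the set $\bigcap_{U\ni x}\overline{E(U)}$ is a nonempty compact subset of the sphere. These sets have closed graph. Their lexicographically least elements $\varphi(x)$ form a Borel map, whose restriction to some comeager set is continuous. Define $u(\ell)$ in the same way, continuous on a comeager set $L$. Then
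$$\pm\langle\varphi(x),u(\ell)\rangle\ge0\quad\text{when }t(x,\ell)\in\Omega_\pm. \tag{5}$$

On no nonempty open set does $\varphi$ generically lie in a fixed hyperplane. Otherwise Lemma 3 fails for singletons $\{\varphi(x_i)\}$, maximizing bases on the line side, and the projection onto that hyperplane.

Apply Lemma 6 with $U'$ the set of all lines and $W(\ell)=\mathbb Ru(\ell)$. This gives a smooth $\tilde{\mathcal A}$ on a ball $U_0$.

Consider smooth subbundles of $\mathbb R^N$, over balls $U\subset U_0$, that generically contain $\varphi$. Choose one of least rank $k$, with a smooth orthonormal frame $e_1,\dots,e_k$. On a comeager set $X\subset U$ we have $\varphi=\sum_i a_ie_i$, with the $a_i$ continuous on $X$. Put
$$J_j(x)=\operatorname{span}\{\partial_y^\beta e_i(x):|\beta|\le j,\ i\le k\}.$$
Shrink $U$ so that $J_0,\dots,J_N$ have constant dimensions. Then $J_j=J_{j+1}$ for some $j\le N-1$, and this $J_j$ is independent of $y$.

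This $J_j$ cannot lie in $\tilde{\mathcal A}$ throughout $U$. If it did, take a generic line $\ell$ meeting $U$. By (G2) and continuity, $u(\ell)\perp\tilde{\mathcal A}$ along $\ell\cap U$. Since $J_j$ is independent of $y$, we would have $u(\ell)\perp\varphi$ generically on an open set. This was excluded above.

So there is a least $m\le N-1$ such that $J_m(x)\not\subset\tilde{\mathcal A}(x)$ for some $x\in U$. On a smaller ball, the linear map
$$a\in\mathbb R^k\ \longmapsto\ \Big(\sum_i a_i\,\partial_y^\beta e_i(x)\bmod\tilde{\mathcal A}(x)\Big)_{|\beta|=m}$$
has constant positive rank. Its kernel defines a smooth subbundle of rank less than $k$. By minimality, $a(x)$ lies outside this kernel for a nonmeager set of $x$.

Choose such an $x=(s,y)\in X$ with $\tilde{\mathcal A}(x)=\mathcal A(x)$ and with $X$ dense in the slice of $U$ at $s$. By the definition of $\mathcal A$, there is a line $\ell\in L$ through $x$ for which
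$$P(t)=\sum_{|\beta|=m}\frac{t^\beta}{\beta!}\sum_i a_i(x)\,\langle\partial_y^\beta e_i(x),u(\ell)\rangle$$
is a nonzero polynomial.

Given $t\in\Omega_\pm$, choose $\tau_n\downarrow0$ and $t_n\to t$ with $x_n=(s,y+\tau_nt_n)\in X$. All $y$-derivatives of the $e_i$ of order below $m$ are orthogonal to $u(\ell)$ at $x$. Taylor's theorem and the continuity of the $a_i$ give
$$\tau_n^{-m}\langle\varphi(x_n),u(\ell)\rangle\longrightarrow P(t).$$
For large $n$ we have $t(x_n,\ell)=\tau_nt_n\in\Omega_\pm$. So (5) gives $\pm P(t)\ge0$. This proves Theorem 1. □

## References

Andradas, C., Bröcker, L., and Ruiz, J. M. *Constructible Sets in Real Geometry*. Springer, 1996.

Andrews, S., Tsochantaridis, I., and Hofmann, T. Support vector machines for multiple-instance learning. In *NIPS*, 2003.

Bahouri, H., Chemin, J.-Y., and Danchin, R. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

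Bun, M. and Juvekar, M. UPP^cc is not closed under intersection. arXiv:2610.37634, 2026.

Bun, M., Mande, N. S., and Thaler, J. Sign-rank can increase under intersection. *ACM Trans. Comput. Theory*, 2021.

Carbonneau, M.-A., Cheplygina, V., Granger, E., and Gagnon, G. Multiple instance learning: A survey of problem characteristics and applications. *Pattern Recognition*, 2018.

Chen, Y., Bi, J., and Wang, J. Z. MILES: Multiple-instance learning via embedded instance selection. *IEEE TPAMI*, 2006.

Engler, A. J. and Prestel, A. *Valued Fields*. Springer, 2005.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Gärtner, T., Flach, P., Kowalczyk, A., and Smola, A. Multi-instance kernels. In *ICML*, 2002.

Goel, S. and Klivans, A. Learning neural networks with two nonlinear layers in polynomial time. In *COLT*, 2019.

Göös, M., Harms, N., Imbach, V., and Sokolov, D. Sign-rank of k-Hamming distance is constant. arXiv:2506.12022, 2025.

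Hatami, H., Hatami, P., Pires, W., Tao, R., and Zhao, R. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, 2022.

Járai, A. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Marshall, M. *Spaces of Orderings and Abstract Real Spectra*. Springer, 1996.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Prestel, A. and Ziegler, M. Model theoretic methods in the theory of topological fields. *J. Reine Angew. Math.*, 1978.

Rado, R. A theorem on general measure. *J. London Math. Soc.*, 1946.

Ray, S. and Craven, M. Supervised versus multiple instance learning: An empirical comparison. In *ICML*, 2005.

Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

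Zhang, D., He, J., Si, L., and Lawrence, R. D. MILEAGE: Multiple Instance LEArning with Global Embedding. In *ICML*, 2013.
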